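# Implicit Orthogonal Null Bases with Nearly Linearly Many Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse $t\times n$ matrix $A$ is given. We seek a short product of Givens rotations whose last $n-t$ columns span the null space of $A$. Coleman and Pothen posed this problem in 1984. The known nearly linear bounds need special structure, such as small separators.

We show that, if a small error is allowed, good conditioning suffices for every pattern of nonzeros. Let $A$ have rank $t<n$, condition number at most $\kappa$, and at most $\tau$ nonzeros, where $\tau\ge n$. Put $\rho=n/(n-t)$. A randomized algorithm finds $O(\tau\rho^4\kappa^2\log^6 n\,\log^2(n/\varepsilon))$ rotations that give an orthonormal basis of a subspace within $\varepsilon$ of the null space. Its running time obeys the same bound, and the rotations use only the $n$ given coordinates. For bounded $\rho$ and $\kappa$ and $\varepsilon=n^{-3}$, the count is optimal in the worst case up to logarithmic factors. This case includes matrices for which every explicit null basis has $\Omega(n^2)$ nonzeros.

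We also treat the full factorization $AQ=(L\ \ 0)$, with $L$ lower triangular and relative error $\varepsilon$. If $A$ has full row rank, $O(n)$ nonzeros and bounded condition number, then $n^{9/5}\operatorname{polylog}(n/\varepsilon)$ rotations suffice, even when $A$ is square. The exponent drops to $3/2$ when $n\ge 3t$.

## 1. Introduction and Overview

The null space method minimizes a function subject to $Ax=b$ by working with the reduced Hessian $N^THN$, where $N$ is a basis for the null space of $A$. When $n-t$ is large, the reduced equations are solved iteratively, and only the products $Np$ and $N^Tg$ are needed. An orthonormal $N$ is the safest choice, since $N^THN$ is then no worse conditioned than a positive definite $H$.

Coleman and Pothen (1984) studied sparse *explicit* null bases, whose entries are stored. Their work was continued by Coleman and Pothen (1986, 1987) and by Gilbert and Heath (1987). Some sparse matrices, however, have no sparse null vector at all. At the end of their report, Coleman and Pothen suggested storing a sequence of transformations instead, for instance the Givens rotations of an LQ factorization. They left open the problem of making this sequence short.

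We study that problem with an error tolerance. A *rotation* is an $n\times n$ orthogonal matrix that rotates one coordinate plane and fixes the other coordinates. All unmarked norms are Euclidean or spectral. For subspaces $V,W$ of equal dimension, with orthogonal projectors $P_V,P_W$, let
$$\theta(V,W)=\|P_V-P_W\|=\max_{x\in V,\ \|x\|=1}\operatorname{dist}(x,W).$$
The Implicit Null Space Problem is the following.

> **(INSP)** A real $t\times n$ matrix $A$ of rank $t<n$ and a tolerance $0<\varepsilon\le 1/2$ are given. Find a product $Q$ of few rotations whose last $n-t$ columns $N$ satisfy $\theta(\operatorname{range}N,\ker A)\le\varepsilon$.

Such an $N$ is exactly orthonormal, and $\|AN\|\le\varepsilon\|A\|$.

Throughout, $\tau\ge n$ is an upper bound on the number of nonzeros of $A$, and $\ell=\lceil\log_2n\rceil$. Unless we say otherwise, $A$ is scaled so that $\|A\|\le1$, and $\kappa$ is a known number with $\sigma_{\min}(A)\ge1/\kappa$. The symbol $\tilde O$ hides a fixed power of $\log(n\kappa/\varepsilon)$. Running times count operations on real numbers.

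Dense elimination solves (INSP) with $O(tn)$ rotations. Sparse orthogonal factorization, which goes back to George and Heath (1980), does much better when the graph of $AA^T$ has small separators; see Lu and Barlow (1996) and Gilbert, Ng, and Peyton (1997). The approximate factorization of Gnanasekaran and Darve (2020) relies on separators and on low-rank compression. But most sparse graphs have no small separators, and elimination on them causes quadratic fill (Lipton, Rose, and Tarjan (1979)). For general patterns with $t=n/2$ and $\tau=O(n)$, we know of no published bound of the form $O(n^{2-\delta})$ on the number of rotations, even for bounded $\kappa$.

Other approaches do not bound this number. Pinar, Chow, and Pothen (2006) give heuristics for implicit bases that are not orthogonal. Eberly, Giesbrecht, Giorgi, Storjohann, and Villard (2007) find exact, non-orthogonal bases by block Krylov methods. Iterative least squares methods apply the projector onto $\ker A$ quickly, but they add and rescale work vectors, and they yield no factorization into rotations.

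Our method for (INSP) annihilates no entries. We deform the matrix $E=(I_t\ \ 0)$ slowly into $A$ through sparse matrices. At each moment we reflect once in every row of the current matrix. The accumulated reflections carry the null space of $E$ almost exactly onto that of $A$. All of them fit in one static data structure, so no fill accumulates.

Section 2 describes a single sweep of reflections. In Section 3 we prove that slowly changing sweeps transport a null space with exponentially small error. This requires a path of well-conditioned matrices, and Section 4 provides the sparse random perturbation from which such a path is built.

Section 5 contains the main theorem: (INSP) can be solved with $\tilde O(\tau\rho^4\kappa^2)$ rotations, where $\rho=n/(n-t)$. Section 6 gives lower bounds for implicit and explicit bases. In Section 7 we also make the remaining $t\times t$ factor triangular, to within $\varepsilon$. This takes $\tilde O(\kappa^{2/5}\tau n^{4/5})$ rotations for any $t\le n$, and $\tilde O(\kappa\tau n^{1/2})$ rotations if $n\ge3t$. Section 8 lists what remains open.

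## 2. Sweeps of Reflections

Let $M$ be a real $s\times n$ matrix of rank $s$, with rows $m_1^T,\dots,m_s^T$. The *sweep* of $M$ is
$$U=H_s\cdots H_1,\qquad H_i=I-2\,\frac{m_im_i^T}{m_i^Tm_i}.$$

If $m_i$ has $q$ nonzeros, then $q-1$ rotations take it to a coordinate axis. Hence $H_i$ is a product of $2q-2$ rotations and one change of sign. Conjugating a rotation by a diagonal sign matrix gives another rotation. In any product we can therefore move all sign changes to the right and discard them, which alters only the signs of columns. From now on sign changes are free. A sweep costs at most two rotations per nonzero of $M$, and a permutation of coordinates costs at most $n$ rotations.

We shall also use complex matrices $M$ with $MM^T$ nonsingular. Transposes are never conjugated. Let $S$ be the upper triangular matrix with $S+S^T=MM^T$, and define
$$M^+=M^T(MM^T)^{-1},\qquad \Pi=M^+M,\qquad P=I-\Pi,\qquad R=M^+S(M^+)^T.$$
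Then $P$ and $\Pi$ are complementary idempotents, and $\Pi R=R$. The matrices $P,\Pi,R$ do not change when the rows of $M$ are multiplied by nonzero complex numbers. For real $M$, the matrix $P$ is the orthogonal projector onto $\ker M$.

**Lemma 2.1.** *For real $M$ we have $U^T=I-M^TS^{-1}M$. Consequently*
$$(I-U^T)P=0,\qquad (I-U^T)R=\Pi.$$

**Proof:** We use induction on $s$. Let $M'$ and $S'$ belong to the first $s-1$ rows, let $m=m_s$, and let $\alpha=m^Tm/2$. Then
$$S^{-1}=\begin{pmatrix}S'&M'm\\0&\alpha\end{pmatrix}^{-1}=\begin{pmatrix}S'^{-1}&-S'^{-1}M'm/\alpha\\0&1/\alpha\end{pmatrix}.$$
Thus $I-M^TS^{-1}M=(I-M'^TS'^{-1}M')(I-mm^T/\alpha)$, which gives the formula. The two consequences follow from $MP=0$ and $MM^+=I$. ∎

Let $M_0$ be real and of full row rank. We say that $M$ is *$\beta$-close* to $M_0$ if
$$\Sigma M=M_0(I+F),\qquad \|F\|\le\beta,$$
for some complex $F$ and some nonsingular complex diagonal $\Sigma$. It suffices that $\|\Sigma M-M_0\|\le\beta\,\sigma_{\min}(M_0)$, since we can then take $F=M_0^+(\Sigma M-M_0)$.

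**Lemma 2.2.** *Let $M$ be $\beta$-close to $M_0$, where $\beta\le1/8$. Let $M_0$ have condition number at most $\chi$, and let $P_0$ be the orthogonal projector onto its null space. Then $MM^T$ is nonsingular, and*
$$\|P-P_0\|\le6\beta,\qquad \|P\|\le2,\qquad \|R\|\le5\chi^2\ell.$$

**Proof:** We may assume $\Sigma=I$. Write $M_0=CW_0$, where $C=(M_0M_0^T)^{1/2}$ and $W_0W_0^T=I$. Then $M=CW$ with $W=W_0(I+F)$.

Both $\|WW^T-I\|$ and $\|W^TW-W_0^TW_0\|$ are at most $17\beta/8\le17/64$. So $WW^T$ has an inverse, of norm at most $64/47$, that lies within $2.9\beta$ of $I$. Since $\Pi=W^T(WW^T)^{-1}W$ and $\|W\|\le9/8$,
$$\|P-P_0\|\le\tfrac{81}{64}\cdot2.9\beta+\tfrac{17}{8}\beta\le6\beta.$$
In particular $\|P\|\le 2$.

Next, $\|M^+\|\le(72/47)/\sigma_{\min}(M_0)$ and $\|M\|\le(9/8)\|M_0\|$. Bisect the row indices recursively. This writes the strict upper triangle of $MM^T$ as a sum of at most $\ell$ matrices. Each of them consists of submatrices of $MM^T$ on disjoint rows and disjoint columns, so its norm is at most $\|MM^T\|$. Hence $\|S\|\le(\ell+\frac12)\|M\|^2$, and $\|R\|\le\|M^+\|^2\|S\|\le5\chi^2\ell$. ∎

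The formula of Lemma 2.1 is known from the compact representation of Householder products (Puglisi (1992)). Steinerberger (2021) and Shao (2022) use reflections in the rows of a fixed matrix to solve linear systems. Shao proves, by triangular truncation, that the spectral gap of a sweep is $\Omega(1/(\chi^2\log s))$. Our bound on $R$ is a complex version of his estimate.

## 3. Transporting a Null Space

A sweep fixes $\ker M$ and moves every nonzero vector of the row space. If $M$ changes slowly, the small components that leak into the row space are turned in different directions, and they nearly cancel. The next theorem measures this cancellation.

**Theorem 3.1.** *(Transport Theorem) Let $M(z)$ be an entire $s\times n$ matrix function that is real for real $z$. Let $a<b$, $w>0$ and $\beta\le1/8$. Assume the following.*

*(i) For each $u\in[a,b]$ there is a real matrix of rank $s$ and condition number at most $\chi$ to which $M(z)$ is $\frac18$-close whenever $|z-u|\le w$.*

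*(ii) There are real matrices $M_a,M_b$ of rank $s$ such that $M(z)$ is $\beta$-close to $M_a$ for $|z-a|\le w$, and to $M_b$ for $|z-b|\le w$.*

*For an integer $m\ge1$, put*
$$T=\left\lceil 480\,\chi^2\ell\,(m+2)\,\frac{b-a}{w}\right\rceil,\qquad h=\frac{b-a}{T}.$$
*Let $U(u)$ be the sweep of $M(u)$, and let $Q=U(a+Th)\cdots U(a+2h)\,U(a+h)$. Then*
$$\theta(Q\ker M_a,\ \ker M_b)\le16\beta+2^{1-m}T.$$

**Proof:** We construct subspaces $\tilde V(u)$ near $\ker M(u)$ that the sweeps follow almost exactly. Put
$$K=5\chi^2\ell,\qquad \delta=\frac{w}{m+2},\qquad \eta=\frac{2h}{\delta}\le\frac1{48K}.$$
Let $P,\Pi,R$ be the functions of $z$ determined by $M(z)$. For any function $f$, write $f_-(z)=f(z-h)$.

*Step 1: an iteration.* Given a matrix function $Y$, define
$$X=P+Y,\qquad D=X-X_-,\qquad \Phi(Y)=(YD+RDX_-)P.$$
Let $Y_0=0$ and $Y_{j+1}=\Phi(Y_j)$. By induction, $Y_j=\Pi Y_jP$.

Fix $u\in[a,b]$. Let $|f|_j$ be the maximum of $\|f\|$ on the closed disc of radius $w-j\delta$ about $u$. By Lemma 2.2, $P$ and $R$ are holomorphic near the largest disc, with $|P|_0\le2$ and $|R|_0\le K$. Since $h\le\delta/2$, Cauchy's estimate gives, for holomorphic $f$,
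$$|f_-|_{j+1}\le|f|_j,\qquad |f-f_-|_{j+1}\le\eta\,|f|_j.$$

Suppose $|Y|_j\le1$. Then $|X|_j\le3$ and $|D|_{j+1}\le3\eta$. Therefore
$$|\Phi(Y)|_{j+1}\le2(1+3K)\,|D|_{j+1}\le8K\,|D|_{j+1}\le\tfrac12.\tag{1}$$

Suppose also that $|Y'|_j\le1$, and let $\xi=|Y-Y'|_j$. On the next disc, replacing $Y$ by $Y'$ changes $D$ by at most $\eta\xi$. It changes $YD$ by at most $4\eta\xi$, and $DX_-$ by at most $6\eta\xi$. Hence
$$|\Phi(Y)-\Phi(Y')|_{j+1}\le2(4+6K)\eta\,\xi\le\xi/2.$$
It follows that $|Y_j|_j\le1/2$ and $|Y_{j+1}-Y_j|_{j+1}\le2^{-j-1}$ for $j\le m$.

From now on $Y=Y_m$. Its definition does not depend on the center $u$, so
$$\|Y-\Phi(Y)\|\le2^{-m-1}\quad\text{on }[a,b].\tag{2}$$

*Step 2: one sweep.* From $Y=\Pi YP$ we get
$$PX=P,\qquad XP=X,\qquad YX=Y,\qquad X^2=X.$$
Thus for $u\in[a,b]$ the real subspace $\tilde V(u)=\operatorname{range}X(u)$ has dimension $n-s$. Also
$$(Y-RD)X_-P=Y(X-D)P-RDX_-P=Y-\Phi(Y).\tag{3}$$

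Let $u\in[a+h,b]$, and evaluate all functions at $u$. For a unit vector $p\in\ker M(u)$, put
$$x=X_-p\in\tilde V(u-h),\qquad x'=Xx\in\tilde V(u).$$
Since $X_-x=x$, we have $x'-x=Dx$. Since $PX=P$, this vector is annihilated by $P$. Lemma 2.1 now gives
$$x'-x=(I-U^T)RDx,\qquad (I-U^T)x'=(I-U^T)Yx.$$
Subtract these equations and use (3):
$$U^Tx'-x=-(I-U^T)(Y-RD)x=-(I-U^T)\bigl(Y-\Phi(Y)\bigr)p.$$
By (2), $\|x'-Ux\|\le2^{-m}$.

The vectors $p$ and $Yp$ are orthogonal, so $\|x\|\ge\|Xp\|-\|Dp\|\ge1-3\eta\ge\frac12$. The linear map $p\mapsto x$ is therefore injective, and so it is onto $\tilde V(u-h)$. We conclude that
$$\theta\bigl(U(u)\tilde V(u-h),\ \tilde V(u)\bigr)\le2^{1-m}.$$
Orthogonal matrices preserve $\theta$, so these errors add. Thus $\theta(Q\tilde V(a),\tilde V(b))\le2^{1-m}T$.

*Step 3: the endpoints.* Take $u=a$. By (ii) and Lemma 2.2, $P$ is within $6\beta$ of a constant on the largest disc. Hence the matrix $D$ that belongs to $Y_j$ satisfies $|D|_{j+1}\le\eta(6\beta+|Y_j|_j)$. By (1),
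$$|Y_{j+1}|_{j+1}\le\beta+|Y_j|_j/6,$$
and so $\|Y(a)\|\le2\beta$. It follows that $\tilde V(a)$ is within $2\beta$ of $\ker M(a)$, which is within $6\beta$ of $\ker M_a$. The same argument applies at $b$. Adding the errors proves the theorem. ∎

Theorem 3.1 is an adiabatic theorem in discrete time. Dranov, Kellendonk, and Seiler (1998) proved such a theorem with error $O(1/T)$. Costa, An, Sanders, Su, Babbush, and Berry (2022) made it quantitative and used it to solve linear systems on a quantum computer. The idea of gaining exponential accuracy by iterating on shrinking complex domains is due to Neishtadt (1984); see also Nenciu (1993).

## 4. A Sparse Perturbation That Prevents Rank Loss

The segment from $E$ to $A$ need not consist of matrices of full rank. If $A=-E$, it passes through zero. We make a detour through a sparse random matrix.

We use Chernoff's bounds and two other standard inequalities.

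*Matrix Bernstein inequality* (Tropp (2012), Theorem 1.6). Let $X_i$ be independent, mean-zero, $d_1\times d_2$ random matrices of norm at most $\lambda$. Let $v$ bound the norms of $\sum\mathbb E X_iX_i^T$ and $\sum\mathbb E X_i^TX_i$. Then
$$\Pr\Bigl(\bigl\|\textstyle\sum X_i\bigr\|\ge x\Bigr)\le(d_1+d_2)\exp\Bigl(-\frac{x^2/2}{v+\lambda x/3}\Bigr).$$

*Hanson–Wright inequality* (Rudelson and Vershynin (2013)). There is an absolute $c_0>0$ such that, for a vector $\xi$ of independent uniform signs and a fixed square matrix $C$,
$$\Pr\bigl(|\xi^TC\xi-\operatorname{tr}C|>x\bigr)\le2\exp\bigl(-c_0\min\{x^2/\|C\|_F^2,\ x/\|C\|\}\bigr).$$

**Lemma 4.1.** *There are absolute constants $C_1,C_2\ge1$ and $0<c\le1$ with the following property. Let $B_0$ and $B$ be fixed real matrices with $n$ columns and a total of $s<n$ rows; $B_0$ may be empty. Put $\rho=n/(n-s)$, and let $C_1\rho\ell^2\le\Delta\le n$.*

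*Let $\Gamma$ have the shape of $B$ and independent entries. Each entry is zero with probability $1-\Delta/n$, and is otherwise $\pm\Delta^{-1/2}$ with a uniform sign. Put $G=\Gamma/(C_2\sqrt\ell)$.*

*With probability at least $1-n^{-10}$, we have $\|G\|\le1$, every row of $G$ has at most $2\Delta$ nonzeros, and*
$$\|B_0^Ty+(B+G)^Tz\|\ge\frac{c}{\rho\ell}\,\|z\|\qquad\text{for all }y,z.\tag{4}$$

We call $G$ a *perturbation of density $\Delta$*.

**Proof:** Call an event *likely* if it fails with probability at most $n^{-20}$. We choose a small constant $c_1$ first, and then large constants $C_1,C_2$. The hypothesis gives $n\ge n-s\ge C_1\ell^2$, so $n$ is large.

The bound on the row counts is likely by Chernoff's bound. The bound $\|\Gamma\|\le C_2\sqrt\ell$ is likely by Bernstein's inequality, with $v=1$ and $\lambda=\Delta^{-1/2}\le 1/\ell$.

Put $\gamma=1/\rho$ and $k=\lfloor c_1\gamma n/\ell\rfloor\ge1$. Divide the rows of $B$ into $O(\rho\ell)$ batches of at most $k$ rows. Fix a batch $j$, and condition on the rows of $\Gamma$ outside it.

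Consider the rows of $B_0$, the rows of $B$ in this batch, and the rows of $B+G$ outside it. There are $s$ of them. So there is an $n\times(n-s)$ matrix $Z$ with orthonormal columns orthogonal to all of them, and $Z$ does not depend on the rows $\Gamma_j$ of the batch. Put $Y=\Gamma_jZ$. We claim that, with probability at least $1-n^{-15}$,
$$YY^T\succeq(\gamma/4)I.\tag{5}$$

Consider first a diagonal entry of $YY^T$. It equals $\xi^TC\xi/\Delta$, where $C$ is the principal submatrix of $ZZ^T$ on the support of the row, and $\xi$ holds the signs. The trace of $C$ is a sum of independent variables in $[0,1]$, with mean $\gamma\Delta\ge C_1\ell^2$. It is likely to be within ten percent of its mean. Also $\|C\|\le1$ and $\|C\|_F^2\le\operatorname{tr}C$. By the Hanson–Wright inequality, $\xi^TC\xi$ is then likely to be within ten percent of $\operatorname{tr}C$. On these events all diagonal entries lie in $[0.8\gamma,1.25\gamma]$.

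Let $\Omega$ be the off-diagonal part of $YY^T$. For a subset $J$ of the batch, let $\Omega_J$ agree with $YY^T$ on $J\times J^c$ and vanish elsewhere. Then $\Omega$ is four times the average of $\Omega_J$ over all $J$.

Fix $J$, and condition on the rows in $J^c$. The nonzero block of $\Omega_J$ is $\Gamma_JW$, where $W=ZY_{J^c}^T$ is fixed, has at most $k$ columns, and satisfies $\|W\|\le\|Y\|$. Expand $\Gamma_JW$ over the entries of $\Gamma_J$. Bernstein's inequality applies with
$$\lambda=\frac{\|W\|}{\sqrt\Delta}\le\frac{\sqrt\gamma\,\|W\|}{\sqrt{C_1}\,\ell},\qquad v=\frac kn\|W\|^2\le\frac{c_1\gamma\|W\|^2}{\ell}.$$
So $\|\Omega_J\|\le0.01\sqrt\gamma\,\|Y\|$ is likely.

By Markov's inequality, this bound holds for 99 percent of the sets $J$, except with probability $100n^{-20}$. For the remaining sets, $\|\Omega_J\|\le\|Y\|^2$. Hence
$$\|\Omega\|\le0.04\sqrt\gamma\,\|Y\|+0.04\|Y\|^2\le0.02\gamma+0.06\|Y\|^2.$$
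Since $\|Y\|^2\le1.25\gamma+\|\Omega\|$, we get $\|\Omega\|\le0.11\gamma$. This proves (5).

By a union bound we may assume (5) for every batch. Given $y$ and $z$, choose the batch $j$ on which $z$ has the largest norm. Then $\|z\|^2=O(\rho\ell)\|z_j\|^2$, and
$$\|B_0^Ty+(B+G)^Tz\|\ \ge\ \|Z^T(B_0^Ty+(B+G)^Tz)\|=\frac{\|Y^Tz_j\|}{C_2\sqrt\ell}\ \ge\ \frac{\sqrt\gamma\,\|z_j\|}{2C_2\sqrt\ell}.$$
This gives (4). ∎

That random noise improves conditioning is the theme of smoothed analysis (Sankar, Spielman, and Teng (2006)). Chenakkod, Dereziński, Dong, and Rudelson (2026) study perturbations that take little space. The proof above combines the usual distance-to-a-subspace argument with decoupling in the manner of Bourgain and Tzafriri (1987).

## 5. An Implicit Null Basis

Let $\rho=n/(n-t)$ and $E=(I_t\ \ 0)$. We follow the path
$$M(u)=e^{-u}E+G+e^{u}A.$$
Up to a scalar factor, it tends to $E$ at one end and to $A$ at the other. Each of its points is a fixed matrix plus $G$, so Lemma 4.1 applies all along it.

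**Algorithm 5.1.** Given $A$, $\kappa$ and $\varepsilon$, find an implicit null basis.

1. [dense case] Let $\Delta=\lceil C_1\rho\ell^2\rceil$. If $\Delta>n$, or $\kappa>n$, or $n$ is below a suitable absolute constant, use dense Givens elimination and stop.
2. [perturb] Draw a $t\times n$ perturbation $G$ of density $\Delta$.
3. [choose the grid] Put
$$\mu=\frac{c}{\rho\ell},\qquad w=\frac{\mu}{64},\qquad \chi=\frac{24\kappa}{\mu},\qquad b=-a=\ln\frac{96\kappa}{\varepsilon}.$$
Define $T$ and $h$ as in Theorem 3.1, using the least $m$ for which $2^{1-m}T\le\varepsilon/2$.
4. [sweep] For $i=1,\dots,T$, output the rotations of the sweep of $M(a+ih)$. Later sweeps multiply on the left.

**Theorem 5.1.** *(Implicit Basis Theorem) Let $A$ be a $t\times n$ matrix, $t<n$, with at most $\tau$ nonzeros, $\|A\|\le1$ and $\sigma_{\min}(A)\ge1/\kappa$. With probability at least $1-1/n$, Algorithm 5.1 solves (INSP) with*
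$$O\bigl(\tau\rho^4\kappa^2\log^6n\,\log^2(n/\varepsilon)\bigr)$$
*rotations, and its running time obeys the same bound.*

**Proof:** If the algorithm stops in step 1, the stated bound is $\Omega(n^3)$, which covers dense elimination. Assume that it does not stop there.

Apply Lemma 4.1 with $B_0$ empty and $B=e^{-u}E+e^uA$, for every integer multiple $u$ of $w$ with $|u|\le\ln4\kappa$. There are $O(\rho\ell^2)=O(n)$ such points. With probability at least $1-1/n$, we have $\|G\|\le1$, the rows of $G$ have at most $2\Delta$ nonzeros, and $\sigma_{\min}(M(u))\ge\mu$ at all these points.

We verify the hypotheses of Theorem 3.1 for $u\ge0$. For $u\le0$ the argument is the same with $E$ and $A$ interchanged. Put
$$\hat M(z)=e^{-z}M(z)=A+e^{-z}G+e^{-2z}E.$$
Then $\|\hat M(u)\|\le3$, and
$$\|\hat M(z)-\hat M(u)\|\le4we^{-u}=\frac{\mu}{16}e^{-u}\qquad\text{for }|z-u|\le w.\tag{6}$$

If $u\le\ln4\kappa$, apply (6) at the largest multiple of $w$ not exceeding $u$. This gives $\sigma_{\min}(\hat M(u))\ge\mu e^{-u}/2$. If $u\ge\ln4\kappa$, then $\sigma_{\min}(\hat M(u))\ge1/\kappa-2e^{-u}\ge1/(2\kappa)$. In either case
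$$\sigma_{\min}(\hat M(u))\ge\max\Bigl\{\frac{\mu}{2}e^{-u},\ \frac{\mu}{8\kappa}\Bigr\}.$$
So $\hat M(u)$ has condition number at most $\chi$. By (6), $M(z)$ is $\frac18$-close to $\hat M(u)$ for $|z-u|\le w$. This is hypothesis (i).

For $|z-b|\le w$ we have $\|\hat M(z)-A\|\le3e^{-b}=\varepsilon/(32\kappa)$. Thus hypothesis (ii) holds with $M_a=E$, $M_b=A$ and $\beta=\varepsilon/32$. Theorem 3.1 gives
$$\theta(Q\ker E,\ker A)\le\varepsilon.$$
The subspace $Q\ker E$ is spanned by the last $n-t$ columns of $Q$.

Both $m$ and $b$ are $O(\log(n/\varepsilon))$, so $T=O(\rho^3\kappa^2\ell^4\log^2(n/\varepsilon))$. Each $M(u)$ has at most $\tau+t+2\Delta t=O(\tau\rho\ell^2)$ nonzeros. The rotations of its sweep are computed from its entries in constant time each. The matrix $G$ is drawn in time proportional to its number of nonzeros, by sampling the gaps between them. ∎

The rotations need not be stored. Outside the dense case, they can be regenerated in either order from $A$, $G$ and the grid. Hence $Np$ and $N^Tg$ can be computed within the time bound of Theorem 5.1, using $O(\tau\rho\log^2n)$ words of storage.

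If only a small residual is required, no assumption on rank or conditioning is needed. The price is a polynomial dependence on $1/\varepsilon$.

**Corollary 5.2.** *Let $A$ be any real $t\times n$ matrix, $t<n$, with at most $\tau$ nonzeros. There is a product of $\tau\rho^6\varepsilon^{-2}\operatorname{polylog}(n/\varepsilon)$ rotations whose last $n-t$ columns $N$ satisfy $\|AN\|\le\varepsilon\|A\|$.*

**Proof:** Assume $\|A\|=1$. If $\Delta>n$, use dense elimination. Otherwise Lemma 4.1 gives a perturbation $G'$ such that $A'=A+\frac\varepsilon2G'$ has norm at most $2$ and condition number $O(\rho\ell/\varepsilon)$. Run Algorithm 5.1 on $A'/2$ with tolerance $\varepsilon/4$. Its path still has $O(\tau\rho\ell^2)$ nonzeros, which gives the count. Finally $\|AN\|\le\|A'N\|+\varepsilon/2\le\varepsilon$. ∎

## 6. Lower Bounds

The factor $\tau$ in Theorem 5.1 is necessary.

**Theorem 6.1.** *Let $n=2t$, $n\le\tau\le n^2/4$ and $\varepsilon\le1/(10n^2)$. Some $t\times n$ matrix with at most $\tau$ nonzeros and condition number at most $\sqrt2$ needs at least $\tau/22$ rotations in (INSP).*

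**Proof:** Consider the matrices $A=(I\ \ B)$, where $B$ has $\tau-t$ fixed nonzero positions and each nonzero is taken from $\{1/n^2,2/n^2,\dots,n/n^2\}$. There are at least $n^{\tau/2}$ of them. Since $\|B\|\le1$, their singular values lie in $[1,\sqrt2]$. Applying $A'=(I\ \ B')$ to the null vectors $(-Bx,x)$ of $A$ shows that, for $B\ne B'$,
$$\theta(\ker A,\ker A')\ge\tfrac12\|B-B'\|\ge\frac1{2n^2}.$$

Suppose that $q\le n^2$ rotations suffice for each of these matrices. Round every angle to one of $32n^4$ equally spaced values. The product changes by at most $1/(10n^2)$, so its last $t$ columns span a subspace within $1/(5n^2)$ of $\ker A$. Different matrices therefore give different rounded products. Hence $(32n^6)^q\ge n^{\tau/2}$, and so $q\ge\tau/22$. ∎

Explicit bases can be much larger than the implicit ones we have constructed.

**Theorem 6.2.** *For all large even $n$ there is an $(n/2)\times n$ matrix with $8n$ nonzeros and condition number at most $10$ that has the following property. If $\varepsilon<1/(2\sqrt n)$, every basis of every subspace within $\varepsilon$ of its null space has $\Omega(n^2)$ nonzeros.*

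**Proof:** Take a uniformly random zero-one matrix $A$ with $8$ ones in each column and $16$ in each row. Its norm is $\sqrt{128}$. With probability tending to one, it has full row rank and $\sigma_{\min}(A)\ge\sqrt{15}-\sqrt7-o(1)$ (Brito, Dumitriu, and Harris (2018), Theorem 4). Its condition number is then at most $10$.

There is also a constant $\alpha>0$ such that, with probability tending to one, any $j\le\alpha n$ columns meet at least $6j$ rows. This is the standard expansion property of these matrices (Richardson and Urbanke (2008), Chapter 8).

We now use an argument of Berinde, Gilbert, Indyk, Karloff, and Strauss (2008). Let $x$ have at most $\alpha n$ nonzeros, and order the columns in its support by decreasing $|x_i|$. Call a one in these columns a *repeat* if an earlier column has a one in the same row. The first $j$ columns contain at most $2j$ repeats. So the repeats, weighted by $|x_i|$, sum to at most $2\|x\|_1$, and
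$$\|Ax\|_1\ge8\|x\|_1-2\cdot2\|x\|_1=4\|x\|_1.$$
Thus $\|Ax\|\ge\|A\|\,\|x\|/(2\sqrt n)$. Every nonzero vector of a subspace within $\varepsilon$ of $\ker A$ therefore has more than $\alpha n$ nonzeros. ∎

For these matrices Theorem 5.1 needs only $\tilde O(n)$ rotations.

## 7. The Full LQ Factorization

Theorem 5.1 makes the last $n-t$ columns of $AQ$ negligible. We now make the first $t$ columns triangular as well, and we allow $t=n$. This section bounds the number of rotations only, and not the time needed to find them.

**Theorem 7.1.** *(Factorization Theorem) Let $A$ be a $t\times n$ matrix, $t\le n$, with at most $\tau$ nonzeros, $\|A\|\le1$ and $\sigma_{\min}(A)\ge1/\kappa$. There are a lower triangular $L$ and a product $Q$ of rotations with $\|AQ-(L\ \ 0)\|\le\varepsilon$, where the number of rotations is*

*(a) $\tilde O(\kappa\tau n^{1/2})$ if $n\ge3t$;*

*(b) $\tilde O(\kappa^{2/5}\tau n^{4/5})$ in general.*

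The proof moves subspaces about by means of a few zero columns. For a set $J$ of coordinates, let $\mathbb R^J$ be the corresponding coordinate subspace, and let $E_J$ consist of the rows of $I_n$ indexed by $J$. Suppose that $W\perp\mathbb R^J$ and $\dim W=|J|$. An *exchange* of $W$ with $J$ is an orthogonal matrix that maps each of $W$ and $\mathbb R^J$ onto the other and fixes every vector orthogonal to both.

**Lemma 7.2.** *(Exchange Lemma) Let $B=\binom{B_1}{B_2}$ have full row rank, $\nu$ nonzeros and condition number at most $\chi$. Let $B_2$ have $k$ rows, and let $W$ be the orthogonal complement of the row space of $B_1$ within that of $B$. Let $J,J'$ be disjoint sets of $k$ zero columns of $B$. Then some exchange of $W$ with $J$ is within $\varepsilon$ of a product of sign changes and $O(\nu\chi^2\ell\log^2(n\chi/\varepsilon))$ rotations.*

**Proof:** Scale so that $\|B\|=1$, and put
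$$M(z)=\begin{pmatrix}B_1\\B_2+e^zE_{J'}\end{pmatrix},\qquad M_a=B,\qquad M_b=\begin{pmatrix}B_1\\E_{J'}\end{pmatrix}.$$
For real $u$ we have $M(u)M(u)^T=BB^T+e^{2u}\operatorname{diag}(0,I_k)$. Divide the last $k$ rows of $M(u)$ by $\max\{1,e^u\}$. The resulting matrix has its singular values in $[1/\chi,\sqrt2]$.

The matrix $M(z)$ is obtained from $M(u)$ by multiplying the columns in $J'$ by $e^{z-u}$. So hypothesis (i) of Theorem 3.1 holds with $w=1/10$ and condition number $\sqrt2\chi$. For $a=-b$, hypothesis (ii) holds with $\beta=2\chi e^{-b}$. Take $b$ and $m$ of order $\log(n\chi/\varepsilon)$. We obtain a product $Z$ of the stated length with $\theta(Z\ker M_a,\ker M_b)\le\varepsilon/6$.

Let $V$ be the set of vectors orthogonal to the rows of $B$ and to $\mathbb R^{J'}$. Every reflection in $Z$ fixes $V$ pointwise, and $V$ contains $\mathbb R^J$. Moreover,
$$\ker M_a=V\oplus\mathbb R^{J'},\qquad \ker M_b=V\oplus W,$$
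and both sums are orthogonal. Hence the range of $Z_1=ZE_{J'}^T$ is within $\varepsilon/6$ of $W$. The polar factor $Z_2$ of $P_WZ_1$ is an orthonormal basis of $W$ with $\|Z_1-Z_2\|\le\varepsilon/3$.

For $i=1,2$, put
$$X_i=I-(Z_i-E_J^T)(Z_i-E_J^T)^T.$$
Then $X_2$ is an exchange of $W$ with $J$, and $\|X_1-X_2\|\le2\sqrt2\,\varepsilon/3\le\varepsilon$. Finally, $X_1$ is the conjugate by $Z$ of the permutation that swaps $J$ and $J'$. So $X_1$ is a product of the required length. ∎

**Proof of Theorem 7.1:** Put $k=\lceil\kappa n^{1/2}\rceil$ in case (a), and $k=\lceil\kappa^{2/5}n^{4/5}\rceil$ in case (b). In both cases the claimed bound is $\tilde O(k\tau)$. Dense elimination suffices if $k>n/10$ or if $n$ is bounded, so assume otherwise.

*Reduction.* Permute the $3k$ columns with the fewest nonzeros to the end, and divide them into sets $J_1,J_2,J_3$ of size $k$. Set aside the rows that meet these columns. There are at most $3k\tau/n$ such rows. Set aside at most $5k$ more, so that the remaining matrix $A'$ has $qk\le n-4k$ rows, with $q$ an integer. The singular values of $A'$ lie in $[1/\kappa,1]$, and $A'$ vanishes outside its first $n'=n-3k$ columns.

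For an ordered list of blocks of $k$ rows, of full row rank together, define the $i$-th *layer* to be the orthogonal complement of the span of the first $i-1$ blocks within the span of the first $i$. Let $W_1,\dots,W_q$ be the layers of $A'$, and let $I_i=\{(i-1)k+1,\dots,ik\}$. We shall construct an orthogonal $Q$ with
$$Q\,\mathbb R^{I_i}=W_i\qquad(i=1,\dots,q).\tag{7}$$

Given (7), the matrix $A'Q$ is block lower triangular and vanishes beyond column $qk$. Its diagonal blocks can be triangularized with $qk^2\le nk$ rotations.

We then restore the rows that were set aside, one at a time, by the usual updating procedure (Gill, Golub, Murray, and Saunders (1974)). To insert a row at position $p$, annihilate its entries from the right with rotations in the planes $(n-1,n),\dots,(p,p+1)$. Earlier rows are unchanged. Each later row moves down one place and extends at most one place further to the right. So triangularity is preserved. All this takes $O(k\tau)$ rotations.

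The matrix $Q$ in (7) will be a product of $O(n^2)$ orthogonal factors, most of them exchanges. We argue with exact factors. At the end we replace each by a product of rotations and sign changes that is within $\varepsilon/n^3$ of it. The errors add, so their total is at most $\varepsilon$. In every use of Lemma 7.2, the set $J_3$ serves as $J'$.

*Case (a).* Here $n'\ge2qk$. Apply Theorem 5.1 to the first $n'$ columns of $A'$, for which $\rho\le2$. Two subspaces at distance $\theta$ are related by an orthogonal matrix within $2\theta$ of the identity. So $\tilde O(\kappa^2\tau)$ rotations approximate an orthogonal matrix $Q_0$ that fixes the last $3k$ coordinates and satisfies
$$V_i:=Q_0\,\mathbb R^{I_{q+i}}\subseteq\ker A'\qquad(i=1,\dots,q).$$
The subspaces $V_1,\dots,V_q,W_1,\dots,W_q,\mathbb R^{J_1}$ are mutually orthogonal. Conjugating the swap of $I_{q+i}$ and $J_1$ by $Q_0$ gives an exchange of $V_i$ with $J_1$.

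Begin with $Q_0$ times a permutation, so that $\mathbb R^{I_i}$ is mapped onto $V_i$ for every $i$. For $i=1,\dots,q$, exchange $V_i$ with $J_1$, and then exchange $W_i$ with $J_1$. This pair of exchanges carries $V_i$ onto $W_i$, and fixes $V_j$ and $W_j$ for $j\ne i$. At the end (7) holds. The cost is $\tilde O(q\kappa^2\tau)=\tilde O(\kappa\tau n^{1/2})$.

*Case (b).* We maintain a list of $q$ blocks of rows, supported on the first $n'$ columns. We also maintain an orthogonal $Q$ that maps each $\mathbb R^{I_i}$ onto the $i$-th layer of the list. Two moves are allowed. In each, $Q$ is multiplied on the left by exchanges in the order given.

1. *Interchange two adjacent blocks.* Their old layers $W,\bar W$ and their new layers $W',\bar W'$ have the same sum. Exchange $W$ with $J_1$, then $\bar W$ with $J_2$, then $W'$ with $J_1$, then $\bar W'$ with $J_2$.
2. *Replace the last block.* Exchange the old last layer with $J_1$, and then the new last layer with $J_1$.

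The other layers are orthogonal to all the subspaces exchanged. So both moves preserve the property of $Q$.

To replace any block, move it to the end, replace it there, and move it back. For each $i$, this calls Lemma 7.2 a bounded number of times with a matrix $B$ of $i$ blocks.

Put $r=n/k\le n^{1/5}$. Let $G$ be a $qk\times n'$ perturbation of density $\lceil C_1r\ell^2\rceil$, padded with zero columns. Start from the blocks of $E=(I_{qk}\ \ 0)$, with $Q=I$. Replace them one by one with the blocks of $G$. Then replace these one by one with the blocks of $A'$. After these $2q$ replacements, (7) holds, provided that all the lists have full row rank. We now check the rank and bound the cost.

Each matrix $B$ that occurs consists of some rows of $G$ and a fixed matrix $B_0$, whose rows all come from $E$ or all come from $A'$. Suppose that $B$ has $i$ blocks. Since $n'\ge(q+1)k$,
$$\frac{n'}{n'-ik}\le\frac{r}{q-i+1}.$$
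Put $\mu_i=c(q-i+1)/(r\ell)\le 1$. There are $O(q^2)$ such matrices, and their row selections do not depend on $G$. By Lemma 4.1 and a union bound, we can fix one $G$ for which its conclusions hold for all of them.

Write $x=B^Tv$, and split $v$ into a part $y$ on the rows of $B_0$ and a part $z$ on the rows of $G$. By (4), $\|z\|\le\|x\|/\mu_i$. Then $\|y\|\le\kappa(\|x\|+\|z\|)$. Hence $\sigma_{\min}(B)\ge\mu_i/(3\kappa)$. Since $\|B\|\le2$, the matrix $B$ has full row rank and condition number at most $6\kappa/\mu_i$. It has $\tilde O(\tau r)$ nonzeros.

By Lemma 7.2, the total number of rotations is
$$\tilde O\Bigl(q\sum_{i=1}^q\tau r\,\frac{\kappa^2r^2}{(q-i+1)^2}\Bigr)=\tilde O(\tau\kappa^2r^4)=\tilde O(\kappa^{2/5}\tau n^{4/5}).$$
∎

## 8. Conclusions

Suppose that a sparse matrix is well conditioned and that its nullity is a constant fraction of $n$. We have shown that, to any inverse polynomial accuracy, it has an implicit orthonormal null basis of nearly linear size, and that this basis can be found in nearly linear time. The pattern of nonzeros plays no role. For this class of matrices and this notion of accuracy, the problem of Coleman and Pothen is settled up to logarithmic factors. The full LQ factorization of any well-conditioned matrix with $O(n)$ nonzeros can be carried out, to the same accuracy, with a subquadratic number of rotations.

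The results have three limitations. First, they are approximate, and we do not know whether subquadratically many rotations can give an exact null basis. Second, the bounds grow polynomially with $\kappa$, and the bound for (INSP) also grows with $\rho$. They give no gain for very ill-conditioned matrices at high accuracy. Third, the constants and logarithmic factors are large, and we make no claim about practical performance. We also do not know whether the exponents $3/2$ and $9/5$ can be lowered.
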